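\documentclass[a4paper]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Local Structural Information Learning Machines: Predicting and Compressing at the Structural Entropy in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structural entropy $\HH(G)$ of a graph is the uncertainty of one step along an edge that remains under the best encoding tree. The decoding information $\DD(G)$ is the uncertainty that this tree removes. Li \cite{Li} proposed to define learning as the gain of decoding information by a machine that observes data and updates itself locally. It was not shown that an efficient machine can gain this information.

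We construct such a machine. Each of $n$ data points keeps polylogarithmically many numbers, and observing a pair changes the numbers of those two points only. For any sequence of $m$ pairs, forming a graph $G$, the machine predicts the second point of each pair from the first, and with high probability gains at least
\[
\DD(G)-\eps\HH(G)-O_\eps\big(1+n\log^2 n/m\big)
\]
bits per observation. The term $n\log^2n/m$ is optimal for machines of this kind. From the machine we derive a coding theorem: every graph can be losslessly compressed and decompressed in nearly linear time, using $(1+\eps)\HH(G)+O_\eps(\log\log (n+m))$ bits per edge and $O_\eps(\log^2 n)$ bits per vertex. Up to the same errors, the code matches the best ordering of the vertices. Neither the best tree nor the best ordering is computed. Finally, we show that without locality the gain that can be guaranteed from many observations is $\DD(G)-\log(1+\DD(G))$, up to an additive constant, and that polynomial time suffices for it.
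\end{abstract}

\section{Introduction}

Shannon's entropy \cite{Sh} comes with a coding theorem, and with fast universal algorithms that attain it without knowing the source. Brooks \cite{Br} asked for a comparable measure of the information in a structure. Li and Pan \cite{LP} proposed the \emph{structural entropy} of a graph. One places the vertices at the leaves of an \emph{encoding tree}, and charges a step from $x$ to $y$ only for the part of the codeword of $y$ that differs from the codeword of $x$.

Li \cite{Li} built a theory of learning on this measure. A structural information learning machine should observe data, associate them, abstract their common features, and thereby gain the \emph{decoding information}, which is the saving made by the best tree. It should work from few observations, and by local algorithms with polylogarithmic running time. The algorithms offered for this purpose, in \cite{LP,Li} and later by Pan, Zheng and Fan \cite{PZF}, are greedy operations on trees. Li notes that they have no guarantee.

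Two basic questions therefore remain. Can a local machine really gain the decoding information? And is structural entropy a rate that a fast compressor can reach?

Counting pairs does not answer them. If the modules of the tree have $\sqrt n$ points and there are $n\polylog n$ observations, then almost every observed pair may be new. The related problem of ordering the vertices to minimize the sum of the logarithms of the edge lengths is NP-hard on multigraphs \cite{CK}, and graph compressors use heuristics for it \cite{DK}.

Online learning suggests competing with the best structure without finding it. Hazan, Kale and Shalev-Shwartz \cite{HKS} and Christiano \cite{Ch} did this for cuts and labelings, with algorithms that maintain a matrix of order $n$. Gentile, Herbster and Pasteris \cite{GHP} predicted similarities in polylogarithmic time when an auxiliary graph is given in advance, and in quadratic time when it is not. We know of no earlier predictor with polylogarithmic time per observation, and no nearly linear time compressor, that competes with all encoding trees.

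In this paper we answer both questions positively, up to a loss of $\eps$ times the structural entropy and lower order terms. Nothing is assumed about the graph or about the order of the observations. In particular, a module need not have small conductance, and most of its edges may leave it.

Our construction borrows several ideas. Lu, Sun, Zhu and Lv \cite{LS} maintain random projections of the counts of time-ordered walks by updates at the two ends of each edge, and use them as features of a neural network. They prove that the projections are accurate, but give no bound on the prediction loss. Comparing the $\ell_2$ norm of a walk with its probability of staying in a set is the method of Arora, Barak and Steurer \cite{ABS}, Kwok and Lau \cite{KL}, and Oveis Gharan and Trevisan \cite{OT}. Discarding an edge that is already explained is the rule of the greedy spanner \cite{AD}. The new ingredients are a gated diffusion that forces the norms to decay under any order of observations, a potential function that bounds its mistakes on all rectangles at once, and the extraction of explicit modules from it.

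The paper is arranged as follows. In Section 2, we define information gain and local machines. In Section 3, we state the results. In Section 4, we introduce the associator, which is the core of the construction. In Section 5, we assemble the learning machine. In Section 6, we prove the coding theorem. In Section 7, we give a global machine with a sharper bound. In Section 8, we prove the limitations, and in Section 9, we conclude.

\section{The Challenge of Gaining the Decoding Information}

Let $V$ be a set of $n\ge2$ data points. An \emph{observation} is an ordered pair of points. A sequence $(x_1,y_1),\dots,(x_m,y_m)$ of observations defines an undirected multigraph $G$ with degrees $d_v$, in which a loop counts twice. Put $\pi(v)=d_v/2m$. Whenever $\pi$ is used, we assume that no point is isolated. We write $\log$ for $\log_2$.

\subsection{Structural entropy and decoding information}

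\begin{definition}(Encoding tree \cite{LP})
An encoding tree $T$ is a rooted tree whose leaves are the points of $V$. The set $T_\alpha$ of leaves below a node $\alpha$ is a \emph{module}. The smallest module containing $x$ and $y$ is written $x\vee y$. For positive weights $\mu$ on $V$, extended additively to sets, put
\[
h_{T,\mu}(y|x)=\log\frac{\mu(x\vee y)}{\mu(y)}.
\]
\end{definition}

Let $h=h_{T,\pi}$. We use the following forms of the structural entropy and the decoding information of $G$ given by $T$ \cite[Sections 4 and 6]{Li}:
\begin{equation}\label{eq:HD}
\HH^T(G)=\frac1{2m}\sum_{t=1}^m\big(h(y_t|x_t)+h(x_t|y_t)\big),\qquad
\DD^T(G)=\frac1m\sum_{t=1}^m\log\frac1{\pi(x_t\vee y_t)}.
\end{equation}
Their sum is the Shannon entropy of $\pi$, which is at most $\log n$. Hence one tree attains both $\HH(G)=\min_T\HH^T(G)$ and $\DD(G)=\max_T\DD^T(G)$. We call such a tree \emph{optimal}.

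\subsection{Learning machines}

We credit a machine only with information about observations that it has not yet seen.

\begin{definition}(Information gain)
Before observation $t$, a learning machine determines scores $q_t(y|x)\ge0$ for all $x,y\in V$. A run is \emph{valid} if $\sum_yq_t(y|x)\le1$ for all $t$ and $x$. Its information gain is
\[
\II=\frac1m\sum_{t=1}^m\log\frac{q_t(y_t|x_t)}{\pi(y_t)}.
\]
\end{definition}

Thus $\II$ is the number of bits saved per observation, compared with a predictor that knows the final degrees but nothing about the structure.

\begin{definition}(Local machine)
A machine is \emph{local} if its memory consists of one state for each point, and:
\begin{enumerate}
\item[(1)] $q_t(y|x)$ is a fixed function of the current states of $x$ and $y$;
\item[(2)] an observation $(x,y)$ replaces the states of $x$ and $y$ by a function of these two states and of fresh random bits, and changes no other state.
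\end{enumerate}
\end{definition}

Our machines are given a bound $N\ge\max\{n,m,16\}$. The observations are arbitrary, but do not depend on the random bits of the machine. \emph{With high probability} means with probability at least $1-1/N$. Running times count arithmetic operations on real numbers.

\section{Overview of the Machines}

For $0<\eps\le1/2$, put $b_\eps=\eps^{-1}\log(1/\eps)$. From now on all implied constants are absolute.

\begin{theorem}(Local learning theorem)\label{thm:learn}
There is a local machine with the following properties.
\begin{enumerate}
\item[(1)] A state has $2^{O(b_\eps)}\log^3N$ numbers. A score or an update takes $2^{O(b_\eps)}\log^3N$ operations.
\item[(2)] For every sequence of observations, with high probability the run is valid and
\[
\II\ \ge\ \DD(G)-\eps\HH(G)-O(b_\eps)-2^{O(b_\eps)}\,\frac{n\log^2n}{m}.
\]
\end{enumerate}
\end{theorem}

So for fixed $\eps$, a constant times $\log n$ observations per point suffice to come within $2\eps\log n$ bits, plus a constant, of the decoding information.

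\begin{theorem}(Coding theorem for structural entropy)\label{thm:code}
There are lossless codes for strings and for graphs whose encoder and decoder share random bits and run in time $2^{O(b_\eps)}(n+m)\polylog N$. With
\[
\Delta=O\big((b_\eps+\log\log N)\,m\big)+2^{O(b_\eps)}n\log^2n,
\]
the following hold with high probability for each input.
\begin{enumerate}
\item[(1)] A string $v_0v_1\cdots v_m$ over $V$ is coded online in at most $(1+\eps)m\HH(G)+\Delta$ bits, where $G$ has the edges $v_{t-1}v_t$.
\item[(2)] A loopless multigraph $G$ with $m$ edges is coded in at most $(1+\eps)m\HH(G)+\Delta$ bits.
\item[(3)] For every bijection $\omega:V\to\{1,\dots,n\}$, the codeword in (2) has length at most
\[
(1+\eps)\sum_{xy\in E(G)}\log|\omega(x)-\omega(y)|+\Delta.
\]
\end{enumerate}
\end{theorem}

For large $N$ one may take $\eps=\log\log\log N/\log\log N$ in both theorems. Then $2^{O(b_\eps)}=\polylog N$, the factor $1+\eps$ is $1+o(1)$, and no parameter is left to choose.

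\begin{theorem}(Global learning theorem)\label{thm:global}
There is a deterministic polynomial time machine which, given $m$, is valid on every sequence of $m$ observations and has
\[
\II\ \ge\ \DD(G)-\log\big(1+\DD(G)\big)-\log e-O\big(\log (2m)\sqrt{n/m}\big).
\]
\end{theorem}

Theorems \ref{thm:learn} and \ref{thm:code} are the main results. Theorem \ref{thm:global} is a short application of the regularizer of \cite{Ch}. Together with Section 8, it identifies the gain that can be guaranteed at all, and separates local from global machines.

\section{Associating Principle: Recognizing Pairs Never Observed}

Fix an integer $p\ge16$, and put
\[
\delta=1/p,\qquad \lambda=p^6,\qquad \beta=\lambda^{-p},\qquad b=\log(1/\beta)=6p\log p .
\]
An associator is fed a sequence of at most $N$ pairs. At each moment it \emph{recognizes} some of the pairs in $V\times V$. We show that it recognizes few pairs with a given first point, and that it seldom fails to recognize a pair fed from a small rectangle $A\times B$.

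\subsection{The associator}

A \emph{label} is a pair $(v,r)$ with $v\in V$ and $r\in\{0,\dots,N\}$. Our vectors have one coordinate for each label.

\begin{definition}(Associator)
An associator has an integer \emph{depth} $\ell\ge2$ and an integer \emph{period} $\tau\ge1$. Its rates are $\eta_j=\beta/4$ for odd $j$, and $\eta_j=\beta/(4\tau)$ for even $j$.
\begin{enumerate}
\item[(1)] (Vectors) Each point $v$ has vectors $u_v^0,\dots,u_v^\ell$. The vector $u_v^0$ is the unit vector of the \emph{current label} $(v,\lfloor c_v/\tau\rfloor)$, where $c_v$ is the number of pairs fed so far with second point $v$. The other vectors are initially zero.
\item[(2)] (Tests) For a pair $(x,y)$, write $w^j=u_x^j$ for odd $j$, and $w^j=u_y^j$ for even $j$. For $1\le j\le\ell$, test $j$ \emph{fires} on $(x,y)$ if
\[
\langle\Gamma_jw^j,\Gamma_jw^{j-1}\rangle\ge\beta^j/4 .
\]
Here $\Gamma_1,\dots,\Gamma_\ell$ are independent matrices with $d=O(\beta^{-2}\log N)$ rows and independent uniform entries $\pm d^{-1/2}$. The pair is \emph{recognized} if some test fires.
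\item[(3)] (Update) When $(x,y)$ is fed, let $\chi_j=0$ if test $j$ fires on it, and $\chi_j=1$ otherwise. Simultaneously for $1\le j\le\ell$, set
\begin{equation}\label{eq:update}
w^j\leftarrow(1-\eta_j)\,w^j+\eta_j\chi_j\,w^{j-1}.
\end{equation}
Then increase $c_y$ by one. The pair is \emph{missed} if all $\chi_j$ were $1$.
\end{enumerate}
\end{definition}

The vectors $u_v^j$ occur only in the analysis. A point $v$ stores $c_v$ and the sketches $\Gamma_ju_v^i$ for $0\le i\le j\le\ell$. These can be updated because (\ref{eq:update}) is linear once the $\chi_j$ are known. The columns belonging to a label are drawn by its owner when the label becomes current. So the associator is local, with $O(\ell^2\beta^{-2}\log N)$ numbers per point.

Intuitively, labels travel along the observed pairs and rise by one level at each step. A point refuses a vector that resembles the one it already has.

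\subsection{Few pairs are recognized}

\begin{lemma}(Mass lemma)\label{lem:mass}
At all times:
\begin{enumerate}
\item[(1)] For $j\ge1$, the vector $u_v^j$ is a nonnegative combination, of total weight at most $1$, of earlier vectors of level $j-1$. In particular $u_v^j\ge0$ and $\|u_v^j\|_1\le1$.
\item[(2)] For every even $j$ and every label $z$, we have $\sum_vu_v^j(z)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from (\ref{eq:update}). Part (2) is clear for $j=0$. For the other levels, consider $\sum_v\sum_{j=1}^\ell u_v^j(z)/\eta_j$. This is initially zero, and an update changes it by
\[
\sum_{j=1}^\ell\big(\chi_jw^{j-1}(z)-w^j(z)\big)\le w^0(z).
\]
There are at most $\tau$ updates with $w^0(z)=1$. So for even $j\ge2$ we have $\sum_vu_v^j(z)\le\eta_j\tau\le1$.
\end{proof}

The tests influence the vectors that are tested later, so the accuracy of the sketches needs an argument. This is why each level has its own matrix.

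\begin{lemma}(Decay lemma)\label{lem:decay}
Let $C$ be any constant, and let the constant in $d$ be large enough. Suppose that the fed sequence is independent of $\Gamma_1,\dots,\Gamma_\ell$. With probability at least $1-\ell N^{-C}$, the following hold at all times.
\begin{enumerate}
\item[(1)] $\|u_v^j\|_2^2\le\beta^j$ for all $v$ and $0\le j\le\ell$.
\item[(2)] For every pair in $V\times V$ on which test $j$ fires, $\langle w^j,w^{j-1}\rangle\ge\beta^j/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
At most $n+N$ vectors of level $j-1$ ever occur. They are determined by the fed sequence and $\Gamma_1,\dots,\Gamma_{j-1}$, so they are independent of $\Gamma_j$. By the Johnson--Lindenstrauss lemma for random signs \cite{Ac}, except with probability $N^{-C}$, any two of them satisfy
\begin{equation}\label{eq:JL}
|\langle\Gamma_ju,\Gamma_ju'\rangle-\langle u,u'\rangle|\le\tfrac\beta8\|u\|_2\|u'\|_2 .
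\end{equation}
Assume this for every $j$. We use induction on $j$. Statement (1) holds for $j=0$.

Suppose that (1) holds for level $j-1$ at all times. By (\ref{eq:JL}), Lemma \ref{lem:mass}(1) and bilinearity, test $j$ computes $\langle w^j,w^{j-1}\rangle$ with error at most $\beta^j/8$, for every pair and at every time. This proves (2). It also shows that $\chi_j=1$ implies $\langle w^j,w^{j-1}\rangle\le3\beta^j/8$. So if $\|w^j\|_2^2\le\beta^j$ before an update, then afterwards, since $\eta_j\le\beta/4$,
\[
\|w^j\|_2^2\le(1-\eta_j)\beta^j+2\eta_j\cdot\tfrac38\beta^j+\eta_j\cdot\tfrac\beta4\cdot\beta^{j-1}=\beta^j .
\]
This proves (1) for level $j$.
\end{proof}

We call the associator \emph{accurate} if (1) and (2) hold.

\begin{lemma}(List lemma)\label{lem:list}
At any time and for any $x$, an accurate associator recognizes $(x,y)$ for at most $16\beta^{-\ell}$ points $y$.
\end{lemma}

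\begin{proof}
Of the vectors $w^j$ and $w^{j-1}$, the one of odd level belongs to $x$ and the one of even level belongs to $y$. By Lemma \ref{lem:mass}, the sum of $\langle w^j,w^{j-1}\rangle$ over all $y$ is at most $1$. So test $j$ fires for at most $8\beta^{-j}$ points $y$. Now sum over $j$.
\end{proof}

\subsection{Few pairs are missed}

\begin{theorem}(Associating principle)\label{thm:assoc}
Consider an accurate associator, and put $R=8\ell\lambda^{p+1}$. Let $A,B\subseteq V$ be nonempty sets with
\begin{equation}\label{eq:cap}
|A|/\tau+|B|\le\lambda^{(p-3)(\ell-2)} .
\end{equation}
Take any interval of the fed sequence, and let $k$ be the number of its pairs $(x,y)$ with $x\in A$ or $y\in B$. Then the number of its pairs that lie in $A\times B$ and are missed is at most
\[
\frac{10}{\lambda}\Big(k+R\,(|A|+\tau|B|)\Big).
\]
\end{theorem}

\begin{proof}
Put $W=|A|+\tau|B|$. Call a pair \emph{relevant} if $x\in A$ or $y\in B$. Cut the interval into at most $1+k/(RW)$ pieces, each with at most $RW$ relevant pairs. It suffices to show that each piece has at most $10RW/\lambda$ missed pairs in $A\times B$. Fix a piece.

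\emph{Step 1: little mass reaches the top level.} Let $\Phi$ be the set of labels that are current at a point of $B$ at some moment of the piece, including its end. Put $f_v^j=\sum_{z\in\Phi}u_v^j(z)\in[0,1]$. Then $f_y^0=1$ for all $y\in B$ throughout the piece.

A point that is the second point of $r$ pairs of the piece has at most $2+r/\tau$ current labels during it. Using (\ref{eq:cap}), $\ell\le\lambda^\ell$ and $p\ge16$, we get
\[
|\Phi|\le2|B|+\frac{RW}\tau\le\frac{3RW}{\tau}\le24\,\ell\,\lambda^{(p-3)\ell+7-p}\le\tfrac14\lambda^{(p-2)\ell-4}.
\]
By Cauchy--Schwarz and accuracy, $f_v^\ell\le(|\Phi|\beta^\ell)^{1/2}$. Therefore, for all $v$ and at all times,
\begin{equation}\label{eq:top}
\lambda^{\ell+1}f_v^\ell\le\frac1{2\lambda}.
\end{equation}

\emph{Step 2: a missed pair multiplies mass.} For $x\in A$ and $y\in B$, define
\[
F_x=\frac1{2\lambda}+\sum_{j\text{ odd}}\lambda^jf_x^j,\qquad
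E_y=\sum_{j\text{ even}}\lambda^jf_y^j,
\]
where $0\le j\le\ell$. Both lie in $[1/(2\lambda),\,2\lambda^\ell]$. The number $F_x$ changes only when $x$ is the first point of a fed pair, and $E_y$ changes only when $y$ is the second point. Mark the values after an update by a prime. We always have
\begin{equation}\label{eq:always}
F_x'\ge(1-\eta_1)F_x,\qquad E_y'\ge(1-\eta_2)E_y .
\end{equation}
Now let $(x,y)\in A\times B$ be missed, so that all $\chi_j=1$. By (\ref{eq:update}) and (\ref{eq:top}),
\begin{align*}
F_x'&\ge(1-\eta_1)F_x+\eta_1\Big(\frac1{2\lambda}+\lambda E_y-\lambda^{\ell+1}f_y^\ell\Big)\ge(1-\eta_1)F_x+\eta_1\lambda E_y,\\
E_y'&\ge(1-\eta_2)E_y+\eta_2\Big(1+\lambda F_x-\frac12-\lambda^{\ell+1}f_x^\ell\Big)\ge(1-\eta_2)E_y+\eta_2\lambda F_x .
\end{align*}
Either $E_y\ge F_x$ or $F_x\ge E_y$. Hence at least one of the following holds:
\begin{equation}\label{eq:boost}
F_x'\ge(1-\eta_1)(1+\eta_1\lambda)F_x,\qquad E_y'\ge(1-\eta_2)(1+\eta_2\lambda)E_y .
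\end{equation}

\emph{Step 3: the potential.} Let
\[
\Psi=\frac1{\eta_1}\sum_{x\in A}\ln F_x+\frac1{\eta_2}\sum_{y\in B}\ln E_y .
\]
For $\eta\in\{\eta_1,\eta_2\}$ we have $\ln(1-\eta)\ge-2\eta$ and $\ln(1+\eta\lambda)\ge\eta\lambda/2$. By (\ref{eq:always}), a relevant pair changes $\Psi$ by at least $-4$. By (\ref{eq:boost}), a missed pair in $A\times B$ changes it by at least $\lambda/2-4$. Pairs that are not relevant leave it unchanged. On the other hand, any two values of $\Psi$ differ by at most
\[
\frac{4W}{\beta}\ln(4\lambda^{\ell+1})\le RW .
\]
So if the piece has $g$ missed pairs in $A\times B$, then $g\lambda/2-4RW\le RW$. The theorem follows.
\end{proof}

The lists have size about $\lambda^{p\ell}$, while the sets $B$ allowed in (\ref{eq:cap}) have size about $\lambda^{(p-3)\ell}$. The ratio of the two exponents is $1+O(1/p)$, and this will give the factor $1+\eps$. The rectangle $A\times B$ appears only in the proof, so a single run serves all rectangles.

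\section{Local Learning Machine: From Rectangles to Encoding Trees}

\subsection{Covering an encoding tree}

\begin{lemma}(Covering lemma)\label{lem:cover}
Let $h=h_{T,\mu}$ and $a>0$. The pairs $(x,y)$ with $h(y|x)\le a$ and $h(x|y)\le pa$ can be covered by nonempty rectangles $A\times B$ such that:
\begin{enumerate}
\item[(1)] $|A|\le2^{(p+\delta)a}$ and $|B|\le2^{(1+\delta)a}$;
\item[(2)] every point belongs to $A\cup B$ for at most $p^2+2$ of the rectangles.
\end{enumerate}
\end{lemma}

\begin{proof}
For each integer $r$, put $Q_r=2^{r\delta a}$. The maximal modules of weight at most $Q_r$ are disjoint. For each such module $S$, take
\[
A=\{x\in S:\mu(x)\ge2^{-(p+\delta)a}Q_r\},\qquad B=\{y\in S:\mu(y)\ge2^{-(1+\delta)a}Q_r\},
\]
and discard the empty rectangles. Then (1) holds because $\mu(S)\le Q_r$. A point $v$ is used for the index $r$ only if $\mu(v)\le Q_r\le2^{(p+\delta)a}\mu(v)$. This allows at most $p^2+2$ indices and proves (2).

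Given a pair as in the statement, choose $r$ with $Q_{r-1}<\mu(x\vee y)\le Q_r$. Then $x\vee y$ lies in one of the modules $S$ for this $r$. Moreover $\mu(x)>2^{-pa}Q_{r-1}$ and $\mu(y)>2^{-a}Q_{r-1}$. So $(x,y)\in A\times B$.
\end{proof}

\subsection{The mechanism of the machine}

Put $a_i=b(1+\delta)^{i-1}$, and let $s\ge1$ be the least index with $a_s\ge\log n$. The machine has stages $1,\dots,s$.
\begin{enumerate}
\item[(1)] (Stages) For $i<s$, put
\[
\sigma_i=2^{\lceil\delta a_i\rceil},\qquad
\ell_i=2+\Big\lceil\frac{(1+2\delta)a_i+2}{(1-3\delta)b}\Big\rceil,\qquad
L_i=16(p^2+2)\beta^{-\ell_i}.
\]
Stage $i$ consists of independent associators of depth $\ell_i$, one for each period $1,\sigma_i,\sigma_i^2,\dots,\sigma_i^{p^2+1}$. It recognizes a pair if one of them does. Stage $s$ recognizes every pair, and $L_s=n$.
\item[(2)] (Predicting) The score $q_t(y|x)$ is $1/(i(i+1)L_i)$, where $i$ is the first stage that recognizes $(x,y)$.
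\item[(3)] (Observing) Let $i(t)$ be the first stage that recognizes $(x_t,y_t)$. The pair is fed to all associators of the stages $i\le i(t)$.
\end{enumerate}

This machine is local. We have $\ell_i=O(a_i)$ and $\sum_{i<s}a_i^2=O(p\log^2n)$. So a state has $2^{O(b)}\log^3N$ numbers, and the same bound holds for the time of a score or an update.

The input of a stage is determined by the observations and the earlier stages, so Lemma \ref{lem:decay} applies to every associator. If there is any associator, then $b<\log n$, and the number of associators and their depths are $\polylog n$. Hence with high probability all associators are accurate. In that case, by Lemma \ref{lem:list}, stage $i$ recognizes at most $L_i$ pairs with a given first point. Since $\sum_i1/(i(i+1))\le1$, the run is valid.

\subsection{The loss of the machine}

We prove more than Theorem \ref{thm:learn} requires. The machine competes on every interval of time, with arbitrary weights, and with the best of several trees for each observation.

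\begin{theorem}(Simultaneous learning of encoding trees)\label{thm:general}
Suppose that all associators are accurate. Let $I\subseteq\{1,\dots,m\}$ be an interval. Let $h_1,\dots,h_p$ be any functions of the form $h_{T,\mu}$, and put
\[
c_t=\min_{1\le r\le p}\ \max\{h_r(y_t|x_t),\ \delta\,h_r(x_t|y_t)\}.
\]
Then
\[
\sum_{t\in I}\log\frac1{q_t(y_t|x_t)}\le(1+O(\delta))\sum_{t\in I}c_t+O(b)\,|I|+2^{O(b)}n\log^2n .
\]
\end{theorem}

\begin{proof}
Let $m_i$ be the number of $t\in I$ with $i(t)\ge i$, and let $e_i$ be the number with $c_t>a_i$. Put $R_i=8\ell_i\lambda^{p+1}$. We first show that for $i<s$,
\begin{equation}\label{eq:rec}
m_{i+1}\le e_i+\delta m_i+R_in .
\end{equation}

Apply Lemma \ref{lem:cover} with $a=a_i$ to each $h_r$. The resulting rectangles cover all observations with $c_t\le a_i$. Each point is used by at most $p(p^2+2)\le2p^3$ of them.

For a rectangle $A\times B$, let $\tau$ be the largest period of stage $i$ with $\tau|B|\le|A|$, or let $\tau=1$ if there is none. The periods have ratio $\sigma_i$, and the largest is at least $2^{(p+\delta)a_i}\ge|A|$. So in all cases $|A|/\tau\le\sigma_i|B|$. Since $(p-3)\log\lambda=(1-3\delta)b$, we obtain
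\[
|A|/\tau+|B|\le2\sigma_i|B|\le2^{(1+2\delta)a_i+2}\le\lambda^{(p-3)(\ell_i-2)} .
\]
Thus Theorem \ref{thm:assoc} applies to this rectangle and the associator of period $\tau$. Also $|A|+\tau|B|\le2|A|+|B|$.

Stage $i$ is fed $m_i$ pairs during $I$. Summed over the rectangles, the numbers $k$ of Theorem \ref{thm:assoc} are at most $4p^3m_i$, and the numbers $2|A|+|B|$ are at most $6p^3n$. An observation with $i(t)>i$ is missed by every associator of stage $i$. Therefore
\[
m_{i+1}-e_i\le\frac{10}{p^6}\big(4p^3m_i+6p^3R_in\big),
\]
which gives (\ref{eq:rec}).

Now put $Z=\sum_{t\in I}a_{i(t)}$. Since $a_{i+1}-a_i=\delta a_i$, we have
\[
Z=b|I|+\sum_{i<s}\delta a_im_{i+1}.
\]
For any $c\ge0$, telescoping gives $\sum_{i:\,a_i\le c}\delta a_i\le(1+\delta)c$. Taking $c=c_t$ and $c=a_{i(t)}$, and summing over $t$, we get
\[
\sum_{i<s}\delta a_ie_i\le(1+\delta)\sum_{t\in I}c_t,\qquad \sum_{i<s}\delta a_im_i\le(1+\delta)Z .
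\]
Moreover $R_i\le2^{O(b)}a_i$, so $\sum_{i<s}\delta a_iR_i\le2^{O(b)}\log^2n$. Substituting (\ref{eq:rec}) yields
\begin{equation}\label{eq:Z}
(1-\delta-\delta^2)\,Z\le(1+\delta)\sum_{t\in I}c_t+b|I|+2^{O(b)}n\log^2n .
\end{equation}

Finally, $\log L_i\le(1+O(\delta))a_i+O(b)$ for all $i\le s$. Since $a_i\ge i+1$, we also have $\log(i(i+1))\le2\log a_i\le\delta a_i+O(\log p)$. Hence
\[
\log\frac1{q_t(y_t|x_t)}\le(1+O(\delta))\,a_{i(t)}+O(b).
\]
Summing over $t\in I$ and using (\ref{eq:Z}) completes the proof.
\end{proof}

Take all $h_r$ equal to one function $h=h_{T,\mu}$. Since $h\ge0$, we obtain
\begin{equation}\label{eq:one}
\sum_{t=1}^m\log\frac1{q_t(y_t|x_t)}\le\sum_{t=1}^mh(y_t|x_t)+O(\delta)\sum_{t=1}^m\big(h(y_t|x_t)+h(x_t|y_t)\big)+O(bm)+2^{O(b)}n\log^2n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Let $p=\lceil C/\eps\rceil$ for a large constant $C$, so that $b=O(b_\eps)$. Part (1) and validity were shown above. Apply (\ref{eq:one}) to an optimal tree with $\mu=\pi$. By (\ref{eq:HD}), the second term on the right is at most $\eps m\HH(G)$, and
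\[
\sum_t\Big(\log\frac1{\pi(y_t)}-h(y_t|x_t)\Big)=m\DD(G).
\]
The bound on $\II$ follows.
\end{proof}

\section{Abstracting and Compressing Principle}

Fast scores do not by themselves give a fast code, since a decoder would have to search all points $y$ for those that are recognized. We therefore extract from each state a short list of labels, which we call \emph{names}. The two points of a recognized pair will share a name, and few points will carry any one name. The names play the part of the common features of a module in \cite{Li}.

\subsection{Heavy labels}

The next lemma is standard. It is CountSketch \cite{CCF} with bit tests; see \cite{LNNT} for its history and for better bounds.

\begin{lemma}(Heavy labels)\label{lem:hh}
For $M\ge1$ there is a random linear sketch with $M\polylog N$ entries and the following property. Let $u\ge0$ be a fixed vector with $\sum_z\min\{1,u(z)^2\}\le M$. From the sketch of $u$ one can compute, in time $M\polylog N$, a list of labels which, except with probability $N^{-C}$, contains every $z$ with $u(z)\ge1$ and no $z$ with $u(z)<1/2$.
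\end{lemma}

\begin{proof}
Write the labels with $O(\log N)$ bits. Hash them pairwise independently into $O(M\log N)$ buckets, and give them pairwise independent random signs. For each bucket, store the signed sum of its coordinates. For each bit position, also store the signed sum over the labels of the bucket that have a $1$ there.

Fix $z$. At most $M$ coordinates are at least $1$, and the squares of the others sum to at most $M$. By Chebyshev's inequality and a union bound, with probability at least $0.9$ the labels other than $z$ contribute at most $1/4$ in absolute value to each sum in the bucket of $z$. In that case the bucket determines $u(z)$ within $1/4$. If moreover $u(z)\ge1$, the bits of $z$ are found by comparing the absolute values of the sums with $1/2$.

Take $O(\log N)$ independent copies. Read one candidate from each bucket, and keep the candidates whose median estimate is at least $3/4$. Chernoff's bound and a union bound over the labels finish the proof.
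\end{proof}

\subsection{Names and modules}

Fix an associator and a test $j$. Put
\[
\nu=\beta^{j-1},\qquad \kappa=C'\beta^{-2}\log N,\qquad M=2\kappa\ell b,
\]
where $C'\ge1024$ is a large constant. For each label $z$, draw an independent uniform $U_z\in(0,1)$, and set
\[
\theta_z=\max\big\{\beta\nu/32,\ \sqrt{U_z\nu/\kappa}\,\big\},\qquad \tilde u(z)=u(z)/\theta_z .
\]
This random scaling follows precision sampling \cite{AKO}. It is shared by all points, as in consistent sampling \cite{Bro}.

\begin{definition}(Names)
The \emph{names} of a vector $u$ of level $j-1$ or $j$ are the labels that Lemma \ref{lem:hh} returns for $\tilde u$. One of these two levels is even. The \emph{module} $X_z$ is the set of points whose vector at this even level has the name $z$.
\end{definition}

The map from $u$ to the sketch of $\tilde u$ is linear. So each point can maintain these sketches for its levels $0,\dots,j$ through (\ref{eq:update}). The names have no influence on the vectors.

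\begin{lemma}(Abstraction lemma)\label{lem:names}
Condition on any accurate run. Except with probability $N^{-C}$, at all times:
\begin{enumerate}
\item[(1)] if test $j$ fires on $(x,y)$, then $w^j$ and $w^{j-1}$ have a common name;
\item[(2)] every module $X_z$ has at most $64\beta^{-j}$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
The run fixes $O(N)$ vectors of levels $j-1$ and $j$. Each has $\|u\|_1\le1$ and $\|u\|_2^2\le\nu$. Since $\kappa\beta^2\ge1024$, we have $\theta_z^2\ge(\nu/\kappa)\max\{\nu,U_z\}$. Therefore
\[
\mathbb E\sum_z\tilde u(z)^2\le\kappa\big(1+\ln(1/\nu)\big)\le M/2 .
\]
The variables $\min\{1,\tilde u(z)^2\}$ are independent and lie in $[0,1]$, so their sum exceeds $M$ with probability at most $e^{-M/6}$. By Lemma \ref{lem:hh} and a union bound, we may assume for all these vectors that $u(z)\ge\theta_z$ makes $z$ a name of $u$, and that every name has $u(z)\ge\theta_z/2\ge\beta^j/64$. Statement (2) now follows from Lemma \ref{lem:mass}(2).

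For (1), let $g_z=\min\{w^j(z),w^{j-1}(z)\}$, and let $P$ be the set of labels with $g_z\ge\beta\nu/32$. Accuracy gives $\langle w^j,w^{j-1}\rangle\ge\beta\nu/8$. The labels outside $P$ contribute at most
\[
\frac{\beta\nu}{32}\big(\|w^j\|_1+\|w^{j-1}\|_1\big)\le\frac{\beta\nu}{16}.
\]
By Cauchy--Schwarz, $(\beta\nu/16)^2\le2\nu\sum_{z\in P}g_z^2$, so $\sum_{z\in P}g_z^2\ge\beta^2\nu/512$. A label $z\in P$ with $U_z\le\kappa g_z^2/\nu$ has $g_z\ge\theta_z$, and is a common name. The probability that there is no such label is at most $\exp(-\kappa\beta^2/512)$. A union bound over the $O(N^2)$ pairs of vectors proves (1).
\end{proof}

\subsection{The code}

\begin{proposition}(Compressing principle)\label{prop:code}
Suppose that an encoder and a decoder share random bits, and that at time $t$ both know $x_t$ and the earlier observations. There is a prefix code for $y_t$ that is always decoded correctly. With high probability, for every $t$ its length is at most
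\[
\log\frac1{q_t(y_t|x_t)}+O(b+\log\log N).
\]
Both sides use $2^{O(b)}\polylog N$ operations per observation, and as many per point for initialization.
\end{proposition}

\begin{proof}
Both sides run the machine of Section 5, with names for every associator and every test. They keep each nonempty module in a balanced search tree that supports rank and select. An observation changes the names of two points only, so the modules can be maintained within the stated time.

Let $i=i(t)$. If $i<s$, the encoder looks in stage $i$ for an associator, a test $j$ and a common name $z$ of $w^j$ and $w^{j-1}$. It sends:
\begin{enumerate}
\item[(i)] the number $i$, by a prefix code of length at most $2\log i+1$;
\item[(ii)] the associator, the test, and the position of $z$ among the names of the odd level vector, which belongs to $x_t$; this takes $O(b+\log\log N)$ bits;
\item[(iii)] the rank of $y_t$ in $X_z$, in $\lceil\log|X_z|\rceil$ bits.
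\end{enumerate}
If $i=s$, or if no common name is found, it sends $s$ as in (i), followed by $y_t$ in $\lceil\log n\rceil$ bits. In every case the decoder recovers $y_t$.

With high probability all associators are accurate and Lemma \ref{lem:names} holds for all their tests. Then a common name is found whenever $i<s$, and $|X_z|\le64\beta^{-\ell_i}\le L_i$. The bound on the length follows from the definition of $q_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:code}]
Take $p=\lceil C/\eps\rceil$, and combine Proposition \ref{prop:code} with (\ref{eq:one}).

For (1), send $m$ and $v_0$, and then code the observations $(v_{t-1},v_t)$. Use an optimal tree and $\mu=\pi$. The sum of the differences $h(y_t|x_t)-h(x_t|y_t)$ telescopes to $\log(d_{v_0}/d_{v_m})\le\log(2m)$. So $\sum_th(y_t|x_t)\le m\HH(G)+\log(2m)$, as required.

For (2), orient each edge as $(x,y)$ with $d_x\le d_y$, and sort the edges by their first points. All the first points are then described by $m+n$ bits. With $\mu=\pi$ we have $h(y|x)\le h(x|y)$ on every edge. So $\sum_th(y_t|x_t)\le m\HH(G)$ for an optimal tree.

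For (3), let $\mu=1$, so that $h(y|x)=h(x|y)=\log|x\vee y|$. Put $k=\lceil\log n\rceil$, and choose $r$ uniformly in $\{0,\dots,2^k-1\}$. For $0\le i<k$, group the points by the value of $\lfloor(\omega(v)+r)/2^i\rfloor$. These groups and $V$ are the modules of an encoding tree. In this tree, $\log|x\vee y|$ is at most the number of levels $i$ that separate $x$ from $y$. If $|\omega(x)-\omega(y)|=g$, the expectation of that number is at most
\[
\sum_{i\ge0}\min\{1,g/2^i\}\le\log g+3 .
\]
So for some $r$ we have $\sum_th(y_t|x_t)\le\sum_t\log|\omega(x_t)-\omega(y_t)|+3m$. Since (\ref{eq:one}) holds for all trees at once, (3) follows.
\end{proof}

\section{Global Learning Machine: Removing the Loss $\eps\HH(G)$}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Put $K=\ln(2m)$. Let $V'=\{y':y\in V\}$ be a copy of $V$. Let $\mathcal E$ be the set of positive semidefinite matrices indexed by $V\cup V'$ with diagonal entries at most $1$. For $X\in\mathcal E$, put
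\[
q_X(y|x)=\frac{\exp(2KX_{xy'})}{\sum_{v\in V}\exp(2KX_{xv'})} .
\]

\emph{Competing with $\mathcal E$.} The loss $-\ln q_X(y_t|x_t)$ is convex in $X$, and $4K$-Lipschitz in the entrywise maximum norm. Following \cite{Ch}, we use the regularizer $-\ln\det(I+X)$. By Hadamard's inequality, its values on $\mathcal E$ lie in $[-2n\ln2,0]$. With $Y=I+X$, its second derivative in a symmetric direction $S$ is
\[
\|Y^{-1/2}SY^{-1/2}\|_F^2\ge\max_{i,j}\frac{S_{ij}^2}{Y_{ii}Y_{jj}}\ge\frac14\max_{i,j}S_{ij}^2 .
\]
For $L$-Lipschitz convex losses and a $\sigma$-strongly convex regularizer whose range has length $\rho$, following the regularized leader has regret $O(L\sqrt{\rho m/\sigma})$ \cite[Section 2]{SS}. So the total loss of this algorithm exceeds that of any fixed $X\in\mathcal E$ by $O(K\sqrt{nm})$. Each step is a convex program, and it suffices to solve it to inverse polynomial accuracy.

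\emph{An encoding tree gives a point of $\mathcal E$.} Let $T$ be optimal. For $v\in V$, define a vector $\phi_v$ with one coordinate for each non-root node $\alpha$. The coordinate is $\sqrt{\ln(\pi(T_{\alpha^-})/\pi(T_\alpha))}$ if $v\in T_\alpha$, where $\alpha^-$ is the parent of $\alpha$, and is $0$ otherwise. Then
\[
\langle\phi_x,\phi_y\rangle=\ln\frac1{\pi(x\vee y)}\le K .
\]
For $0\le\theta<1$, give $x$ the vector $(\sqrt\theta\,\phi_x,\sqrt K)$ and give $y'$ the vector $(\sqrt\theta\,\phi_y,\ln\pi(y)/\sqrt K)$. Their Gram matrix, divided by $2K$, is a matrix $X\in\mathcal E$. For it, $q_X(y|x)$ is proportional to $\pi(y)\pi(x\vee y)^{-\theta}$. The modules containing $x$ form a chain, so
\[
\sum_y\pi(y)\,\pi(x\vee y)^{-\theta}\le\int_0^1r^{-\theta}\,dr=\frac1{1-\theta}.
\]
With $D=\DD(G)\ln2$, the gain of $q_X$ is therefore at least $\theta D+\ln(1-\theta)$ nats. For $\theta=D/(1+D)$ this is at least $D-1-\ln(1+D)$. Converting to bits and subtracting the average regret proves the theorem.
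\end{proof}

\section{Theoretical Limitations of Learning Machines}

\begin{theorem}(The price of locality)\label{thm:loc}
Let $n=2^k$. For every local machine, with states of any size, there is a sequence of $m=\frac12n\log n$ observations such that $\DD(G)\ge(\log n-1)/2$, and such that the run is valid with $\II\ge3$ with probability at most $1/4$.
\end{theorem}

\begin{proof}
We draw a sequence in $k$ rounds. Before round $j$, the points are partitioned into blocks of size $2^{j-1}$. Pair the blocks uniformly at random, and join each pair of blocks by a uniformly random perfect matching. Present these $n/2$ edges in random order with random orientations, and then merge the paired blocks. The graph $G$ is regular. The blocks of all rounds form an encoding tree $T$ with $\DD^T(G)=\frac1k\sum_{j=1}^k(k-j)=(k-1)/2$.

Fix a time $t$ in round $j$. Each point occurs once in the round. By locality, $q_t(y_t|x_t)$ equals the score of the same pair at the start of the round. Given everything before the round and given $x_t$, the point $y_t$ is uniform among the at least $n/2$ points outside the block of $x_t$. Hence
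\[
\mathbb E\big[\mathbf 1_{\rm valid}\cdot n\,q_t(y_t|x_t)\big]\le2 .
\]
By concavity, $2^{\II}\le\frac1m\sum_tn\,q_t(y_t|x_t)$. By Markov's inequality, the run is valid with $\II\ge3$ with probability at most $1/4$. Some fixed sequence then has the same property.
\end{proof}

On these sequences, $\DD(G)-\eps\HH(G)\ge(\log n-3)/4$. So for fixed $\eps$, the term $n\log^2n/m$ in Theorem \ref{thm:learn} cannot be replaced by $o(n\log^2n)/m$. The global machine gains $\DD(G)-O(\sqrt{\log n})$ bits on the same sequences.

\begin{theorem}(The price of the branching level)\label{thm:log}
For $n=2^k$ with $k\ge2$, there is a source of independent observations with the following property. For every machine whose runs are valid, with probability tending to $1$ as $m\to\infty$,
\[
\DD(G)\ge\frac{k-1}2-o(1)\qquad\text{and}\qquad \II\le\DD(G)-\log\big(1+\DD(G)\big)+1 .
\]
\end{theorem}

\begin{proof}
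Let $V=\{0,1\}^k$. Draw $x\in V$ and $J\in\{0,\dots,k-1\}$ uniformly. Draw $y$ uniformly among the strings whose longest common prefix with $x$ has length $J$. The conditional law $P$ of $y$ satisfies $\log(nP(y|x))=J+1-\log k$.

By the law of large numbers, $\pi$ tends to the uniform distribution, and the tree of prefixes has $\DD^T(G)\to D_0=(k-1)/2$. The product $\prod_tq_t(y_t|x_t)/P(y_t|x_t)$ has expectation at most $1$, so it is at most $m$ with probability at least $1-1/m$. Therefore, with probability tending to $1$,
\[
\II\le D_0+1-\log k+o(1)=D_0-\log(1+D_0)+\log(1+1/k)+o(1).
\]
The function $D-\log(1+D)$ increases for $D\ge0.45$, and $\log(1+1/k)<1$. The theorem follows.
\end{proof}

The reason for this loss is that structural entropy does not charge for the level at which two codewords branch, whereas a real code must communicate it.

\section{Conclusions and Discussion}

We have shown that decoding information can be gained, and structural entropy can be reached, by efficient algorithms.
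\begin{enumerate}
\item A local machine comes within $\eps\log n$ bits of the decoding information after a logarithmic number of observations per point. No local machine can always do so with a smaller order of observations.
\item Structural entropy is an achievable rate of lossless compression in nearly linear time, up to a factor $1+\eps$ and the additive terms of Theorem \ref{thm:code}.
\item The gain that decoding information guarantees in the limit is $\DD(G)-\log(1+\DD(G))$, up to an additive constant.
\end{enumerate}

The results have limits. The machine produces overlapping modules that change with time, and does not output an encoding tree. It does not approximate the number $\HH(G)$, because it may predict better than every tree. Its constants are far too large for direct use.

Two questions seem the most important. Can the factor $2^{O(b_\eps)}$ be made polynomial in $1/\eps$? And can a local machine with polylogarithmic states gain $\DD(G)-O(\log\log n)$ bits from $n\polylog n$ observations? Our potential function relies on the vectors being nonnegative, and we expect that a positive answer would need cancellations.

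\end{document}
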